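# Unbiased Policy Gradient with Few Score Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy gradient estimator spends two resources: environment samples and evaluations of the score $\nabla\log\pi$. With effective horizon $h=1/(1-\gamma)$, Yuan et al. bound the variance by $O(h^3)$ for UGPOMDP, which uses about $h$ of each, and by $O(h^4)$ for Q-PGT, which uses a single score. We determine how far these bounds can be improved by unbiased estimators that use $N$ samples and $K$ scores in expectation. We assume bounded rewards and scores, and access to the policy only at its current parameter.

If states can be revisited, then in any fixed parameter dimension $d$ the minimax variance is, up to a factor $O(\log^3h)$,
$$\frac{h^3}{K}+\frac{h^{11/3}}{K^{2/3}N^{1/3}}+\frac{h^4}{N}.$$
For $d\ge h$ the middle term becomes $h^4/\sqrt{NK}$, and the rate is tight up to constants. We also solve both cases without revisits, to the same precision. At the budget of Q-PGT, the exponent $4$ is optimal in high dimension without revisits. It drops to $7/2$ with either revisits or fixed dimension, and to $10/3$ with both. The lower bounds hold for adaptive estimators and two-action softmax policies.

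## 1 Introduction

Policy gradient (PG) methods improve a policy by following a sampled gradient of its return [3, 16]. Each estimate costs environment samples and scores, and each score is a backward pass through the policy. Sample complexity theory usually counts only the samples, although recent work tries to skip most backward passes [10, 14].

Yuan, Tretynko, Rossi and Hannagan [18] analyze two unbiased estimators built on trajectories of geometric length with mean $h$. UGPOMDP scores every step and has second moment $O(h^3)$. Q-PGT scores one step and has second moment $O(h^4)$. The authors point out this gap, and their Remark 2 leaves advantage and temporal-difference variants of Q-PGT for future work. Both estimators use $O(h)$ samples. Is a factor $h$ in variance the true price of using one score instead of $h$?

### 1.1 Outline and Contributions

In § 2 we define the cost model. In § 3 we construct two unbiased estimators for policies with bounded scores. The *steered* estimator uses scores to decide which actions to play. It needs only $O(\sqrt b)$ scores for a block of $b$ steps, and its variance bound depends on $d$. The *segmented* estimator scores the whole block, and its bound is dimension-free.

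In § 4 we prove lower bounds for all unbiased estimators and all budgets $(N,K)$. They are tight up to $\log^3h$ for fixed $d$, and up to constants for $d\ge h$. With $\Theta(h)$ samples and one score in expectation, the minimax variance is as follows.

| | $d\ge h$ | fixed $d$ |
|---|---|---|
| Without revisits | $\Theta(h^4)$ | $\widetilde\Theta(h^{7/2})$ |
| With revisits | $\Theta(h^{7/2})$ | $\widetilde\Theta(h^{10/3})$ |

In fixed dimension, $O(\sqrt h)$ scores also suffice to match the sample cost and variance bound of UGPOMDP, up to logarithms and without revisits.

The main technical step is Proposition 3(a). It controls estimators that choose actions after seeing scores, and choose which scores to evaluate after seeing returns. Limitations and related work are discussed in Appendices A and B.

## 2 Preliminaries

### 2.1 Markov decision process and policy gradient

We consider finite MDPs $\{\mathcal S,\mathcal A,\mathcal P,r,\gamma,\rho\}$ of arbitrary size, with $|r|\le r_{\max}$ and $\gamma\in[1/2,1)$. Let $h=1/(1-\gamma)\ge2$. The policy $\pi^\theta$ is positive and smooth in $\theta\in\mathbb R^d$. Write $V$ for its value function, $J(\theta)=\mathbb E_{s\sim\rho}V(s)$ for its return, and $\psi(s,a)=\nabla\log\pi^\theta(a\mid s)$ for its score. Along a trajectory, put $r_t=r(s_t,a_t)$ and $\psi_t=\psi(s_t,a_t)$. The policy gradient theorem [16], with baseline $V$, gives
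$$\nabla J(\theta)=\mathbb E\sum_{t\ge0}\gamma^t\psi_t\delta_t,\qquad \delta_t=r_t+\gamma V(s_{t+1})-V(s_t).\tag{1}$$

**Assumption 1 (Bounded score).** $\|\psi(s,a)\|\le G$ for all $\theta,s,a$.

This holds for log-linear softmax policies with bounded features. We normalize $G=r_{\max}=1$. In general, every variance bound is multiplied by $G^2r_{\max}^2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

### 2.2 Estimators and their costs

An estimator knows $\mathcal S,\mathcal A,\gamma,d$ and works at a fixed $\theta$. It makes the following queries adaptively.

- A **sample** is a draw from $\rho$, or the reward and a next state at a chosen pair $(s,a)$.
- A **score** is the vector $\psi(s,a)$ at a chosen pair.

Drawing an action from $\pi^\theta(\cdot\mid s)$ is free. Our estimators draw at most two actions per sample on average, and they only restart from states they have already reached. An estimator is **episodic** if it never rewinds: each transition extends a trajectory started from $\rho$, at that trajectory's last state.

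For $N,K>0$, call an estimator $\widehat G$ *admissible* if, on every instance with $d$ parameters satisfying Assumption 1, it is unbiased and uses at most $N$ samples and $K$ scores in expectation. Define
$$\nu_d(N,K)=\inf_{\widehat G\text{ admissible}}\ \sup_{\text{instances}}\ \mathbb E\|\widehat G-\nabla J(\theta)\|^2 .$$
Let $\nu_d^{\rm ep}\ge\nu_d$ be the same quantity for episodic estimators.

Both estimators of [18] are episodic. By [18, Theorem 6], UGPOMDP has second moment at most $3h^3$ with $h+1$ samples and $h$ scores. Q-PGT has second moment at most $2h^4$ with $2h$ samples and one score.

## 3 Unbiased Policy Gradient Estimators with Few Scores

### 3.1 Random blocks

Fix an integer $b\in[1,h]$ and let $\omega=1/(1-\gamma^b)$. To draw a *block*, choose $i\ge0$ with probability $(1-\gamma^b)\gamma^{bi}$ and follow $\pi^\theta$ from $\rho$ for $ib$ steps. Rename the current state $s_0$, and take $b$ more steps. With $\Delta_t=\gamma^t\delta_t$, set
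$$S=\sum_{t<b}\psi_t,\qquad A=\sum_{t<b}\Delta_t=\sum_{t<b}\gamma^tr_t+\gamma^bV(s_b)-V(s_0).$$

**Lemma 1.** *We have $\omega\le2h/b$, and the expected number of steps before the block is at most $h$. Moreover,*
$$\nabla J=\omega\,\mathbb E\sum_{t<b}\psi_t\Delta_t=\omega\,\mathbb E[SA],\qquad \mathbb EA^2=\mathbb E\sum_{t<b}\Delta_t^2\le2bh .$$

A *value sample* at $s$ follows $\pi^\theta$ from $s$ and returns $h\,r_H$, where $\Pr(H=k)=(1-\gamma)\gamma^k$. It has mean $V(s)$, is bounded by $h$, and costs $h$ samples in expectation. Let $\widehat V(s)$ average $\lceil h/b\rceil$ fresh value samples, so that its variance is at most $bh$. Let $\widehat A$ be the last expression for $A$ with $\widehat V$ in place of $V$.

### 3.2 Steered UPG

Fix a coordinate $j$ and $|\lambda|\le1$. We can sample from the tilted policy $\pi^\theta(a\mid s)(1+\lambda\psi_j(s,a))$ by repeating the following *steering* step until an action is accepted.

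> Propose $a\sim\pi^\theta(\cdot\mid s)$. With probability $\frac{1-|\lambda|}{1+|\lambda|}$, accept it without scoring. Otherwise score it, and accept with probability $\frac12\big(1+\operatorname{sign}(\lambda)\psi_j(s,a)\big)$.

The acceptance probability of $a$ is $(1+\lambda\psi_j(s,a))/(1+|\lambda|)$. Hence the output has the tilted law, and it costs $2|\lambda|$ scores in expectation.

Relative to an ordinary block, a block whose $b$ steps are steered has density
$$\Pi(\lambda)=\prod_{t<b}(1+\lambda\psi_{t,j}),\qquad\text{with}\qquad \Pi'(0)=S_j .$$
We approximate this derivative from values at $|\lambda|\lesssim b^{-1/2}$. A rare, fully scored block then removes the approximation error in expectation.

Let $\Lambda=\lceil4\log(2h)\rceil$ and $\lambda_0=(b\Lambda)^{-1/2}$. For $1\le k\le2\Lambda$, put
$$\alpha_k=\frac{(2k-1)\pi}{2\Lambda},\qquad w_k=\frac{(-1)^{k+1}}{4\Lambda\sin^2(\alpha_k/2)} .$$
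Riesz's interpolation formula [13] states that $\sum_k|w_k|=\Lambda$, and that $T'(0)=\sum_kw_kT(\alpha_k)$ for every trigonometric polynomial $T$ of degree at most $\Lambda$. Define
$$\widetilde S_j=\lambda_0^{-1}\sum_kw_k\,\Pi(\lambda_0\sin\alpha_k).$$

> **Algorithm 1: Steered UPG**
>
> 1. Draw $j$ uniformly from $\{1,\dots,d\}$, and draw $k$ with probability $|w_k|/\Lambda$.
> 2. Draw a block, steering its $b$ steps with $\lambda=\lambda_0\sin\alpha_k$. Set $g_1=\operatorname{sign}(w_k)(\Lambda/\lambda_0)\widehat A$. Value samples are not steered.
> 3. With probability $1/b$, draw a new ordinary block, score all its steps, and set $g_2=b(S_j-\widetilde S_j)\widehat A$. Otherwise set $g_2=0$.
>
> **Output:** $d\,\omega\,(g_1+g_2)\,e_j$.

The *episodic version* takes $b=\lfloor h\rfloor$, drops $\widehat V(s_0)$, and uses a single value sample at $s_b$.

**Proposition 1.** *Under Assumption 1, Algorithm 1 and its episodic version are unbiased, with second moment at most $88d^2\Lambda^3h^3$. They use at most $14h^2/b$ samples and $2\sqrt b$ scores in expectation.*

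### 3.3 Segmented UPG

> **Algorithm 2: Segmented UPG**
>
> 1. Draw an ordinary block and score all its steps.
> 2. Cut it at times $0=t_0<t_1<\dots$. End a segment as soon as its score sum $S_{(i)}$ has norm greater than $\sqrt b$, or the block ends.
> 3. Compute an independent estimate $\widehat V_i$ of each $V(s_{t_i})$, as in § 3.1.
>
> **Output:** $\omega\sum_iS_{(i)}\Big(\sum_{t_{i-1}\le t<t_i}\gamma^tr_t+\gamma^{t_i}\widehat V_i-\gamma^{t_{i-1}}\widehat V_{i-1}\Big)$.

**Proposition 2.** *Under Assumption 1, Algorithm 2 is unbiased, with second moment at most $88h^3$. It uses at most $9h^2/b$ samples in expectation, and $b$ scores.*

The proofs for this section are in Appendix C.

## 4 Sample and Score Complexity Analysis

### 4.1 Minimax variance

All statements here concern the model of § 2 and hold for every $h\ge2$ and $N,K>0$. They are proved in Appendix D.

**Proposition 3 (Lower bounds).** *Let $p\le d$ and $m$ be positive integers with $b=pm\le h$, and let $q=p\sqrt m$.*

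*(a)* $\displaystyle\nu_d(N,K)\gtrsim\frac{h^3}{K/q+Nb/h^2}$.

*(b)* $\nu_d(N,K)\gtrsim h^3/K+h^4/N$.

*(c) If $b=\lfloor h\rfloor$, then* $\nu_d^{\rm ep}(N,K)\gtrsim h^3q/K$.

The hard policies are two-action log-linear softmax policies with $\|\nabla^2\log\pi^\theta\|\le1/4$. They therefore satisfy the E-LS condition of [18, Assumption 5].

Combining these bounds with § 3 gives our main results.

**Theorem 1 (Fixed dimension).** *For every $d\ge1$,*
$$\Phi\lesssim\nu_d(N,K)\lesssim d^2\log^3(2h)\,\Phi,\qquad \Phi^{\rm ep}\lesssim\nu^{\rm ep}_d(N,K)\lesssim d^2\log^3(2h)\,\Phi^{\rm ep},$$
*where*
$$\Phi=\frac{h^3}K+\frac{h^{11/3}}{K^{2/3}N^{1/3}}+\frac{h^4}N,\qquad\Phi^{\rm ep}=\frac{h^{7/2}}K+\frac{h^4}N .$$

**Theorem 2 (High dimension).** *For $d\ge h$,*
$$\nu_d(N,K)\asymp\frac{h^3}K+\frac{h^4}{\sqrt{NK}}+\frac{h^4}N,\qquad\nu_d^{\rm ep}(N,K)\asymp\frac{h^4}K+\frac{h^4}N .$$
*The upper bounds hold for every $d$.*

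Thus, in high dimension, UGPOMDP and Q-PGT are both optimal among episodic estimators at their own budgets. Theorem 2 also covers the variants in [18, Remark 2]. Any unbiased variant with one score and $O(h)$ samples in total has worst-case variance $\Omega(h^{7/2})$, and $\Omega(h^4)$ if it is episodic.

### 4.2 Convergence to a stationary point

**Corollary 1.** *Suppose Assumption 1 holds and $\mathbb E_{a\sim\pi^\theta(\cdot|s)}\|\nabla^2\log\pi^\theta(a\mid s)\|\le F$ for all $s,\theta$. Let $\Delta_J\ge\sup J-J(\theta^{(0)})$ and $0<\epsilon\le\Delta_J^{1/4}$. PG with a suitable constant stepsize reaches $\mathbb E\|\nabla J(\theta_U)\|^2\le\epsilon^2$ at a uniformly chosen iterate $\theta_U$. Its expected costs are at most a constant times $(1+F)\Delta_J\epsilon^{-4}$ times the entries below.*

| Estimator | Samples | Scores |
|---|---|---|
| Q-PGT [18] | $h^7$ | $h^6$ |
| UGPOMDP [18] | $h^6$ | $h^6$ |
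| Segmented UPG | $h^7/b$ | $h^5b$ |
| Steered UPG | $d^2\Lambda^3h^7/b$ | $d^2\Lambda^3h^5\sqrt b$ |

With $b\asymp\sqrt h$, Segmented UPG improves both bounds of Q-PGT by $\sqrt h$. With $b\asymp h^{2/3}$ and fixed $d$, Steered UPG improves both by $h^{2/3}$, up to logarithms.

## 5 Conclusions

The factor $h$ between the variance bounds of Q-PGT and UGPOMDP is unavoidable for episodic estimators in high dimension. For bounded scores it shrinks, up to logarithms, to $h^{1/2}$ with revisits or fixed dimension, and to $h^{1/3}$ with both. These exponents are optimal in our model. The sharp dependence on $d$ between the two regimes, and the correct power of the logarithm in Theorem 1, remain open.

## A Limitations

- Our new upper bounds need bounded scores, whereas [18] only bounds their second moment.
- The lower bounds concern unbiased estimation at one parameter, with no pretrained critic. They are not lower bounds for every algorithm that finds a stationary point.
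- Running or evaluating the policy at other parameters is outside the model. Such access would permit finite differences without scores.
- Budgets hold in expectation, and the hard instances have very large state spaces. We report no experiments.

## B Related Work

**Comparison with Yuan et al. [18].** The geometric horizons and the SGD analysis behind Corollary 1 come from [18], which builds on [19]. That work proves upper bounds for particular estimators. We treat all budgets and prove lower bounds for all unbiased estimators in the model.

**Skipping backward passes.** The gate of Osband [10] is deliberately biased. Sang et al. [14] subsample scores and reweight them. This is unbiased, but it multiplies each term's second moment by the inverse sampling rate.

**Branching rollouts.** Monte Carlo values at revisited states are used in [8, 15]. Segment-level advantages are used in [6], the closest precursor of Algorithm 2, and branching allocation is studied in [9]. We add the rule for cutting segments and the worst-case analysis.

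**Lower bounds.** Kallus and Uehara [7] give efficiency bounds for off-policy gradient estimation, and [2, 11] give lower bounds for policy optimization. To our knowledge, no earlier PG lower bound has separate budgets for samples and scores.

**Borrowed tools.** Steering is rejection sampling with a squeeze [4], and the rare correction follows the debiasing principle of [12]. The total variance argument and the slowly absorbing states follow [1]. Step 2 in Appendix D.2 is a sequential Cramér–Rao argument in the spirit of [17], and Appendix D.4 uses Assouad's hypercube method. Conductance was used to bound information on trees in [5].

## C Proofs of Section 3

Under the unsteered policy, $\psi_t$ and $\Delta_t$ both have mean zero given the history up to $s_t$. We use this throughout.

### C.1 Proof of Lemma 1

For $b\le h$ we have $b/(2h)\le1-\gamma^b\le b/h$, and also $1-\gamma^b\ge b\gamma^b/h$. This bounds $\omega$ and the expected prefix length $b\gamma^b/(1-\gamma^b)$.

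Grouping (1) into blocks gives the first formula for $\nabla J$. Orthogonality of martingale differences gives the second, and the identity for $\mathbb EA^2$.

Along a trajectory from $\rho$, write $V_t=V(s_t)$. Since $|V|\le h$,
$$\mathbb E\delta_t^2=\mathbb E(r_t+\gamma V_{t+1})^2-\mathbb EV_t^2\le2h+\gamma\,\mathbb EV_{t+1}^2-\mathbb EV_t^2 .$$
Telescoping gives $\sum_t\gamma^t\mathbb E\delta_t^2\le2h^2$. Hence a random block satisfies $\mathbb E\sum_{t<b}\Delta_t^2\le(1-\gamma^b)2h^2\le2bh$. □

### C.2 Proof of Proposition 1

*Mean.* Condition on $j$. A change of measure gives $\mathbb Eg_1=\mathbb E[\widetilde S_jA]$, where the right side refers to an ordinary block. Also $\mathbb Eg_2=\mathbb E[(S_j-\widetilde S_j)A]$. Lemma 1 then gives unbiasedness.

*The term $g_1$.* Let $|\lambda|\le\lambda_0$. Since $0\le\Pi(\lambda)\le e^{\lambda S_j}$, Hoeffding's lemma gives $\mathbb E\Pi(\lambda)^\Lambda\le e^{\Lambda^2\lambda^2b/2}\le e^{\Lambda/2}$. By Hölder's inequality and $|A|\le2h$,
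$$\mathbb E[\Pi(\lambda)A^2]\le e^{1/2}(4h^2)^{1/\Lambda}(2bh)^{1-1/\Lambda}\le2e^{3/4}bh\le5bh .$$
The value estimates add at most $2bh$. Since $(\Lambda/\lambda_0)^2=\Lambda^3b$, we get $\mathbb Eg_1^2\le7\Lambda^3b^2h$.

*The term $g_2$.* Write $\prod_{u<t}(1+\lambda\psi_{u,j})=\sum_n\sigma_n(t)\lambda^n$. Then $\sigma_n(t+1)=\sigma_n(t)+\psi_{t,j}\sigma_{n-1}(t)$, and the two terms are orthogonal. Induction gives $\mathbb E\sigma_n(b)^2\le\binom bn\le b^n$.

Riesz's formula is exact for $T(\alpha)=\sin^n\alpha$ when $n\le\Lambda$. Since $\lambda_0\sqrt b\le1/2$,
$$\|S_j-\widetilde S_j\|_{L^2}\le\frac\Lambda{\lambda_0}\sum_{n>\Lambda}(\lambda_0\sqrt b)^n\le\frac\Lambda{\lambda_0}2^{-\Lambda}.$$
Using $|\widehat A|\le2h$ and $4^{-\Lambda}\le1/h$, we get $\mathbb Eg_2^2\le b\cdot\Lambda^3b\,4^{-\Lambda}\cdot4h^2\le4\Lambda^3b^2h$.

The output therefore has second moment at most $d^2(2h/b)^2(\sqrt7+2)^2\Lambda^3b^2h\le88d^2\Lambda^3h^3$.

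*Costs.* A block and its two value estimates cost at most $1+h+b+4h^2/b\le7h^2/b$ samples in expectation. There are at most two blocks. The expected number of scores is at most $2\lambda_0b+1\le2\sqrt b$.

*Episodic version.* Here $A$ becomes $A+V(s_0)$. The mean is unchanged because $\mathbb E[S_jV(s_0)]=0$. The moment bounds remain valid because now $\widehat A^2\le h^2\le2bh$. □

### C.3 Proof of Proposition 2

Let $S_t^-$ and $A_t^-$ be the sums of $\psi_u$ and $\Delta_u$ over the steps $u<t$ of the segment containing $t$. Both are determined by the history up to $s_t$, and $\|S_t^-\|\le\sqrt b$. Since $A_{t+1}^-\in\{0,A_t^-+\Delta_t\}$, induction gives $\mathbb E(A_t^-)^2\le\mathbb E\sum_{u<t}\Delta_u^2\le2bh$.

With exact values, the output divided by $\omega$ equals
$$\sum_t\psi_t\Delta_t+\sum_tS_t^-\Delta_t+\sum_tA_t^-\psi_t .$$
The last two sums are martingales, so Lemma 1 gives the correct mean. Each sum has second moment at most $2b^2h$, by Cauchy–Schwarz for the first and by orthogonality for the others. Their total has second moment at most $18b^2h$.

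Next, $\mathbb E\sum_i\|S_{(i)}\|^2=\mathbb E\sum_t\|\psi_t\|^2\le b$. Given the block, the errors of the $\widehat V_i$ are independent and centered, with variance at most $bh$. Their coefficients are $\gamma^{t_i}(S_{(i)}-S_{(i+1)})$, where nonexistent segments count as zero. They add at most $4b^2h$. The output has second moment at most $22b^2h\,\omega^2\le88h^3$.

Every segment but the last has $\|S_{(i)}\|^2>b$, so there are at most two segments in expectation. The expected sample cost is at most $1+h+b+6h^2/b\le9h^2/b$. □

## D Proofs of Section 4

### D.1 The hard instances

Let $L=\lfloor h/b\rfloor$ and $D=bL\in[h/2,h]$.

**MDP.** Take $M$ disjoint complete binary trees of depth $D$, with $\rho$ uniform on the roots. The actions $\pm1$ lead to the two children. There are also two absorbing states, with rewards $+1$ and $-1$. All other rewards are zero.

At a leaf $\ell$, either action stays put with probability $\gamma$. Otherwise it moves to an absorbing state, whose sign has mean $x_\ell\in[-1,1]$. Then $V(\ell)=\gamma hx_\ell/(1+\gamma)$, so
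$$J(\theta)=\beta\,\mathbb E_\theta[x_\ell],\qquad\beta=\frac{\gamma^{D+1}h}{1+\gamma}\ge\frac h{12}.$$

**Policy.** Call the nodes at depths $0,b,\dots,Lb$ *junctions*. They form $M$ trees of depth $L$. From now on, "child" refers to these coarser trees, so the children of a junction are indexed by $a\in\{\pm1\}^b$.

Each non-leaf junction $v$ has a hidden vector $z_v\in\{\pm1\}^b$. Split $\{1,\dots,b\}$ into groups $I_1,\dots,I_p$ of size $m$. At the $t$-th step after $v$, where $t\in I_j$, let
$$\pi^\theta(a_t\mid s)\propto\exp(a_tz_{v,t}\theta_j/2).$$
At leaves and absorbing states the policy is uniform. Assumption 1 holds.

We work at $\theta=0$. There the policy is uniform and the score is $a_tz_{v,t}e_j/2$, so a score query reveals at most one hidden sign.

**Signal.** Define $f:\{\pm1\}^b\times\{\pm1\}^b\to\mathbb R^p$ by
$$f_j(z,a)=\frac1{\sqrt p}\sin\Big(\frac1{\sqrt m}\sum_{t\in I_j}z_ta_t\Big),$$
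and let $\partial_tf=\frac12(f|_{z_t=1}-f|_{z_t=-1})$. The sine saturates, which limits what an estimator can gain by steering.

**Lemma 2.** *For every $a$:*

1. *$\|f\|\le1$, and $\partial_tf$ has at most one nonzero coordinate, of size at most $b^{-1/2}$.*
2. *If $k$ coordinates of $z$ are fixed and the rest are uniform, then $\|\mathbb Ef\|^2\le\min\{1,k/q\}$.*
3. *For uniform $z$, the number $\kappa=\frac\beta2\mathbb E\big[f_j\sum_{t\in I_j}z_ta_t\big]$ satisfies $\kappa\ge\frac\beta5\sqrt{m/p}$.*

*Proof.* Item 1 holds because the sine is bounded by 1 and is 1-Lipschitz.

If $k_j$ signs are fixed in $I_j$, symmetry of the remaining signs gives $\sqrt p\,|\mathbb Ef_j|\le\min\{1,k_j/\sqrt m\}$. Hence $(\mathbb Ef_j)^2\le k_j/q$, which proves item 2.

The expectation in item 3 equals $p^{-1/2}m\sin(m^{-1/2})\cos(m^{-1/2})^{m-1}$. Now use $\sin x\ge4x/5$ on $[0,1]$ and $\cos(m^{-1/2})^{m-1}\ge1/2$. □

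Fix an admissible estimator with worst-case variance $\nu<\infty$, and keep the first $p$ coordinates of its output. We draw the instance from priors indexed by $\mu$, under which the trees are i.i.d. Let $g(\mu)$ be the prior mean of $\nabla J(0)$, and let $\mathbb E_\mu$ average over both the instance and the run. Since $\nabla J(0)$ is an average of $M$ bounded i.i.d. vectors,
$$\mathbb E_\mu\widehat G=g(\mu),\qquad\mathbb E_\mu\|\widehat G\|^2\le\nu+\|g(\mu)\|^2+O_h(1/M).\tag{2}$$

### D.2 Proof of Proposition 3(a)

**Step 1: The prior.** Draw each $z_v$ uniformly. Independently, draw $\zeta_v\sim\mathcal N(0,1)$ for each non-root junction. Let $X_v$ be the sum of the $\zeta$'s on the path from the root to $v$. For a leaf $\ell$, let $\bar f_\ell$ be the sum of the $L$ vectors $f(z_v,a)$ along its path. For $\mu\in\mathbb R^p$, set
$$x_\ell=e^{-1/2}\sin\frac{X_\ell+\langle\mu,\bar f_\ell\rangle}{\sqrt L}.$$

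We have $\nabla J(0)=\beta\,\mathbb E[x_\ell\sum_t\psi_t]$ for a uniform leaf $\ell$. Under the prior, the products $z_{v,t}a_t$ along its path are i.i.d. uniform signs, independent of $X_\ell\sim\mathcal N(0,L)$. Since $\mathbb E\cos(X_\ell/\sqrt L)=e^{-1/2}$,
$$g(0)=0,\qquad\sum_{j\le p}\frac{\partial g_j}{\partial\mu_j}(0)=\frac{p\kappa\sqrt L}e\ge\frac{\beta\sqrt D}{5e}.\tag{3}$$

When the $i$-th absorption occurs, at leaf $\ell_i$, generate a *reading*
$$Y_i=X_{\ell_i}+\langle\mu,\bar f_{\ell_i}\rangle+\sqrt L\,W_i,\qquad W_i\sim\mathcal N(0,1).$$
Then draw the absorbing sign with mean $\sin(Y_i/\sqrt L)$. This reproduces the transition law, because $\mathbb E\sin(x+W_i)=e^{-1/2}\sin x$.

Let $\mathcal H$ be the transcript, including the readings and the estimator's internal randomness. Each transition from a leaf absorbs with probability $1/h$. So the number $n$ of readings satisfies $\mathbb En\le N/h$.

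**Step 2: A Cramér–Rao inequality.** From here on, unmarked expectations are under $\mu=0$. Define
$$Z=\sum_i\bar f_{\ell_i}W_i/\sqrt L,\qquad U_j=\sum_i\bar f_{\ell_i,j}^2/L,\qquad\mathcal I=\mathbb E\big\|\mathbb E[Z\mid\mathcal H]\big\|^2 .$$
The sum $Z$ is an $L^2$-bounded martingale, so $\mathbb EZ_j=0$ and $\mathbb EZ_j^2=\mathbb EU_j<\infty$.

The likelihood ratio of $(z,\zeta,\mathcal H)$ under $\mu=\tau e_j$ against $\mu=0$ is $\mathcal L_\tau=\exp(\tau Z_j-\tau^2U_j/2)$. It has mean one, since the estimator stops almost surely under both laws.

The nonnegative variables $(\mathcal L_\tau-1-\log\mathcal L_\tau)/\tau^2$ therefore have mean $\mathbb EZ_j^2/2$. They converge pointwise to $Z_j^2/2$ as $\tau\to0$, and hence in $L^1$ by Scheffé's lemma. Since $(\sqrt x-1)^2\le x-1-\log x$, it follows that $(\sqrt{\mathcal L_\tau}-1)/\tau\to Z_j/2$ in $L^2$.

By (2), $\widehat G_j(\sqrt{\mathcal L_\tau}+1)$ is bounded in $L^2$. It converges pointwise to $2\widehat G_j$, hence also weakly. Pairing the two limits gives $\partial g_j/\partial\mu_j(0)=\mathbb E[\widehat G_jZ_j]$. As $\widehat G$ is $\mathcal H$-measurable, (2), (3) and Cauchy–Schwarz give
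$$\big(\nu+O_h(1/M)\big)\,\mathcal I\ge\frac{\beta^2D}{25e^2}\gtrsim h^3 .\tag{4}$$

**Step 3: Splitting the information.** Let $\mathcal H_k$ be the transcript after $k$ steps. An absorption coin and the reading it triggers count as consecutive steps. Put $\bar Z_k=\mathbb E[Z\mid\mathcal H_k]$, so that $\mathcal I=\sum_k\mathbb E\|\bar Z_k-\bar Z_{k-1}\|^2$. We bound the sum over $k\le Q$ for an arbitrary $Q$.

Queries depend only on the past, so their choice contributes no factor involving $z$ or $\zeta$ to the likelihood. Given $\mathcal H_k$, the unrevealed signs are thus uniform and independent of $\zeta$. Moreover, $\zeta$ has the same Gaussian posterior as if the list of leaves had been fixed in advance. Future terms of $Z$ have conditional mean zero, so
$$\bar Z_k=\Gamma^\top\Sigma^{-1}Y .$$
Here $Y$ lists the readings so far, and $\Sigma$ is their covariance for a fixed list of leaves. Row $i$ of $\Gamma$ is $\mathbb E[\bar f_{\ell_i}\mid\mathcal H_k]$. Only readings and newly revealed signs change $\bar Z_k$.

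**Step 4: Increments at readings.** Define the *energy* $\mathcal E=\operatorname{tr}(\Gamma^\top\Sigma^{-1}\Gamma)$, and let $\Sigma=RR^\top$ be the Cholesky factorization. A new reading appends a predictable row $\xi$ to $R^{-1}\Gamma$, and a fresh standard normal variable to $R^{-1}Y$. The increment of $\bar Z$ has conditional second moment $\|\xi\|^2$, which is exactly the increase in $\mathcal E$.

Revealing a sign leaves $\Sigma$ fixed and changes $\Gamma$ by a centered increment. By convexity, this cannot decrease $\mathbb E\mathcal E$. So the readings contribute at most the expected energy at time $Q$.

To bound the energy, suppose that row $i$ of $\Gamma$ equals $y_{\ell_i}+\sum_vu_v$, where the sum runs over the non-root junctions on the path to $\ell_i$. Then
$$\mathcal E\le\sum_v\|u_v\|^2+\frac1L\sum_i\|y_{\ell_i}\|^2 .\tag{5}$$
Indeed, $\Sigma=\mathsf B\mathsf B^\top$, where $\mathsf B$ is the path incidence matrix followed by $\sqrt L$ times the identity. Also $\Gamma=\mathsf B\binom{u}{y/\sqrt L}$, and $\mathsf B^\top\Sigma^{-1}\mathsf B$ is an orthogonal projection.

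We now construct $u$ and $y$. Let $k_v$ count the revealed signs at $v$, with $k_v=0$ at leaves, and put $\varphi_v=\min\{1,\sqrt{k_v/q}\}$. By Lemma 2, $\hat f_v(a)=\mathbb E[f(z_v,a)\mid\mathcal H_Q]$ has norm at most $\varphi_v$.

Set $y=0$ at the roots. For the child $v'$ of $v$ indexed by $a$, let $y_{v'}$ be the projection of $y_v+\hat f_v(a)$ onto the ball of radius $1-\varphi_{v'}$ about the origin. Set
$$u_{v'}=y_v+\hat f_v(a)-y_{v'} .$$
Since $\|y_v\|\le1-\varphi_v$, we have $\|y_v+\hat f_v(a)\|\le1$, and therefore $\|u_{v'}\|\le\varphi_{v'}$. Telescoping along a path gives the required decomposition.

By (5), $\mathcal E\le\sum_vk_v/q+n/L$. The readings thus contribute at most
$$\frac Kq+\frac N{hL}.\tag{6}$$

**Step 5: Increments at scores.** If $z_{v,t}$ is first revealed at step $k$, the increment of $\bar Z$ is
$$z_{v,t}\ \mathbb E\Big[\sum_i\partial_tf(z_v,a^i)\,W_i/\sqrt L\ \Big|\ \mathcal H_{k-1}\Big].$$
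The sum is over earlier readings below $v$, and $a^i$ indexes the child of $v$ on the path to $\ell_i$. Only the coordinate $j$ with $t\in I_j$ can be nonzero.

By Jensen's inequality, we may bound this increment by conditioning also on all of $z$, and on all $\zeta$'s that are not strictly below $v$. The conditional expectation becomes
$$B_{v,t}=\sum_{v'\text{ child of }v}\partial_tf_j(z_v,a^{v'})\ \mathbf 1^\top\Sigma_{v'}^{-1}Y_{v'} ,$$
evaluated at time $k-1$. Here $a^{v'}$ indexes $v'$, the vector $Y_{v'}$ lists the readings in the subtree of $v'$ minus $X_v$, and $\Sigma_{v'}$ is its covariance for a fixed list of leaves.

Define the conductances $c_{v'}=\mathbf 1^\top\Sigma_{v'}^{-1}\mathbf 1$ and $C_v=\sum_{v'}c_{v'}$, where an empty list has conductance zero. In the enlarged filtration, the Cholesky argument of Step 4 applies to $\sqrt b\,B_{v,t}$. Its increments are centered Gaussians with predictable variances. By Lemma 2, these variances sum to at most $C_v$, evaluated at time $Q$.

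Apply Lemma 3 at the stopping time just before $z_{v,t}$ is revealed, and sum over $v$ and the $b$ values of $t$. The scores contribute at most
$$\frac{6K}b+16\,\mathbb E\sum_v\frac{C_v^2}{1+C_v}.\tag{7}$$

For a leaf with $n_\ell$ readings, set $C_\ell=n_\ell/L$. For a non-root junction, $\Sigma_v$ equals $\mathbf 1\mathbf 1^\top$ plus the block-diagonal matrix of its children's covariances, or plus $L$ times the identity at a leaf. The Sherman–Morrison formula gives $c_v=C_v/(1+C_v)$. Use the same formula to define $c_v$ at the roots. Summing over all junctions,
$$\sum_v\frac{C_v^2}{1+C_v}=\sum_v(C_v-c_v)=\sum_{\text{leaves}}C_\ell-\sum_{\text{roots}}c_v\le\frac nL .\tag{8}$$

Since $q\le b$ and $L\ge h/(2b)$, (6)–(8) give $\mathcal I\le7K/q+34Nb/h^2$. Insert this in (4) and let $M\to\infty$. □

### D.3 Proof of Proposition 3(b)

Take $p=1$ and $m=b=\lfloor h\rfloor$, so that $L=1$. With the prior above, $\mathcal I\le\mathbb E\|Z\|^2\le\mathbb En\le N/h$. Then (4) gives $\nu\gtrsim h^4/N$.

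For the other term, set $x_\ell=\sin(m^{-1/2}\sum_ta_t)$. Let all signs in a tree be equal, with the common signs i.i.d. across trees and of mean $\mu\in[0,1/2]$. Then $g(\mu)=\kappa\mu$.

Only score queries depend on these signs. Each newly revealed sign adds $-\frac12\log(1-\mu^2)\le\mu^2$ to the relative entropy of the transcripts. Hence $\mathrm{KL}(\mathbb P_0\|\mathbb P_\mu)\le K\mu^2$. Lemma 4 and (2) give
$$\kappa^2\mu^2\le2K\mu^2\big(2\nu+\kappa^2\mu^2+O_h(1/M)\big).$$
Letting $M\to\infty$ and then $\mu\to0$ yields $\nu\ge\kappa^2/(4K)\gtrsim h^3/K$. □

### D.4 Proof of Proposition 3(c)

Here $L=1$. Draw $z_v$ uniformly at each root, and set $x_\ell=\langle\mu,f(z_v,a)\rangle$. Take $\mu\in\{\pm\delta\}^p$ with $\delta\sqrt p\le1/8$. Then $g(\mu)=\kappa\mu$.

Stop the estimator if it attempts more than $Q$ queries or draws the same root twice. Let $T=0$ if it is stopped, and $T=\widehat G$ otherwise. The stopping probability is at most $(N+K)/Q+Q^2/M$. Take $M=Q^3$. By (2) and Cauchy–Schwarz, $\mathbb E_\mu T\to\kappa\mu$ as $Q\to\infty$.

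Because the estimator is episodic, the stopped transcript contains at most one absorbing sign $o_v$ from each tree. Set $o_v=0$ if there is none. Up to factors independent of $\mu$, its likelihood is
$$\prod_v\big(1+o_v\langle\mu,\hat f_v\rangle\big).$$
Here $\hat f_v$ is $f$ at the actions played in tree $v$, averaged uniformly over the unrevealed signs. We take $\hat f_v=0$ if $o_v=0$.

Let $\mu^j$ be $\mu$ with coordinate $j$ flipped. Let $1+\chi_v$ be the ratio of the $v$-th factors under $\mu^j$ and $\mu$. Then $|\chi_v|\le3\delta|\hat f_{v,j}|\le1/2$. Also $\mathbb E_\mu\chi_v=0$, since $1+\chi_v$ is the likelihood ratio for changing the parameter in tree $v$ alone.

Using $-\log(1+\chi)\le-\chi+\chi^2$ for $|\chi|\le1/2$, and Lemma 2, the stopped transcripts satisfy
$$\sum_j\mathrm{KL}(\mathbb P_\mu\|\mathbb P_{\mu^j})\le9\delta^2\,\mathbb E_\mu\sum_v\|\hat f_v\|^2\le9\delta^2K/q .$$
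Apply Lemma 4 to $T_j$ and the pair $\mu,\mu^j$. Take square roots, sum over $j$, average over $\mu$, and use Cauchy–Schwarz. As $Q\to\infty$, this gives
$$2\kappa\delta p\le6\delta\sqrt{K/q}\,\sqrt{\nu+\kappa^2\delta^2p}.$$
Letting $\delta\to0$ yields $\nu\ge\kappa^2p^2q/(9K)\ge\beta^2bq/(225K)\gtrsim h^3q/K$. □

### D.5 Proof of Theorems 1 and 2

*Rescaling budgets.* Suppose an unbiased estimator has expected costs at most $(N_0,K_0)$ and second moment at most $\nu_0$. Let $\lambda=\min\{N/N_0,K/K_0\}$. Sum a $\mathrm{Poisson}(\lambda)$ number of independent copies and divide by $\lambda$. The result is admissible, with variance at most
$$\nu_0/\lambda\le\nu_0\,(N_0/N+K_0/K).\tag{9}$$

*With revisits.* For Theorem 1, take $a=1/2$, Proposition 1, and $(p,m)=(1,b)$. For Theorem 2, take $a=1$, Proposition 2, and $(p,m)=(b,1)$. In both cases $q=b^a$.

Let $b_*=(h^2K/N)^{1/(1+a)}$. The middle term of the claimed rate is
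$$\Psi=\frac{h^3b_*^a}K=\frac{h^5}{b_*N}.$$
Apart from the factor $d^2\Lambda^3$ in Theorem 1, the upper bound (9) has order $h^3b^a/K+h^5/(bN)$.

- If $1\le b_*\le h$, choose $b=\lfloor b_*\rfloor$. Both the upper bound and Proposition 3(a) have order $\Psi$.
- If $b_*<1$, then $\Psi\le h^3/K$, and $b=1$ gives an upper bound of order $h^3/K$.
- If $b_*>h$, then $\Psi\le h^4/N$, and $b=\lfloor h\rfloor$ gives an upper bound of order $h^4/N$.

Proposition 3(b) supplies the outer terms of the lower bound in all three cases.

*Episodic estimators.* The lower bounds follow from Proposition 3(b) and (c), with the same choices of $(p,m)$. For the upper bounds, apply (9) to the episodic version of Algorithm 1 and to UGPOMDP. □

### D.6 Proof of Corollary 1

By [18, Lemma 3], $J$ is $L_J$-smooth with $L_J=(1+F)h^2$. Consider an unbiased estimator with second moment at most $\nu_0$. By [18, Proposition 1], after $T$ iterations with stepsize $\eta$,
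$$\mathbb E\|\nabla J(\theta_U)\|^2\le\frac{\Delta_J}{\eta T}+\frac{L_J\nu_0\eta}2 .$$
Take $\eta=\epsilon^2/(L_J\nu_0)$ and $T=\lceil2\Delta_JL_J\nu_0/\epsilon^4\rceil$. Multiply $T$ by the costs in § 2.2 and Propositions 1 and 2. □

## E Auxiliary Lemmas

**Lemma 3.** *Let $B_0=0,B_1,\dots,B_Q$ have conditionally centered Gaussian increments with bounded predictable variances. Suppose these variances sum to at most a random variable $C$. For every stopping time $\tau\le Q$ and every event $E$,*
$$\mathbb E[\mathbf 1_EB_\tau^2]\le6\Pr(E)+16\,\mathbb E\frac{C^2}{1+C}.$$

*Proof.* Write $B=B'+B''$, where $B'$ keeps the increments for which the cumulative variance, including that increment, is at most 1. This split is predictable. The cumulative variance $v$ of $B'$ is at most $\min\{C,1\}$, and that of $B''$ is at most $C\mathbf 1_{C>1}$.

The process $B'^4-6B'^2v+3v^2$ is a martingale. Hence $\mathbb EB_\tau'^4\le6\,\mathbb E[B_\tau'^2v_\tau]$, and Cauchy–Schwarz gives $\mathbb EB_\tau'^4\le36\,\mathbb Ev_\tau^2$. Since $2x^2\le6+x^4/6$,
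$$\mathbb E[\mathbf 1_EB_\tau^2]\le\mathbb E[2\cdot\mathbf 1_EB_\tau'^2+2B_\tau''^2]\le6\Pr(E)+\mathbb E\big[6\min\{C,1\}^2+2C\mathbf 1_{C>1}\big].$$
The last integrand is at most $16C^2/(1+C)$. □

**Lemma 4.** *For probability measures $\mathbb P,\mathbb P'$ and a real variable $T$ that is square-integrable under both,*
$$(\mathbb E_{\mathbb P}T-\mathbb E_{\mathbb P'}T)^2\le2\,\mathrm{KL}(\mathbb P\|\mathbb P')\,(\mathbb E_{\mathbb P}T^2+\mathbb E_{\mathbb P'}T^2).$$

*Proof.* For densities $u,u'$, write $u-u'=(\sqrt u-\sqrt{u'})(\sqrt u+\sqrt{u'})$. Apply Cauchy–Schwarz and the standard bound $\int(\sqrt u-\sqrt{u'})^2\le\mathrm{KL}(\mathbb P\|\mathbb P')$. □
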